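\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\mainmatter

\title{On clustering correlated random variables: consistency from the
inequality of the means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On clustering correlated random variables}
\institute{}

\maketitle

\begin{abstract}
Marti, Nielsen, Donnat and Andler showed that space-conserving linkage
algorithms recover a hierarchy of correlation blocks among $N$ random
variables observed $T$ times. With Kendall's tau and a gap $\Delta$ between
the levels, their bound on the probability of failure is
$2N^2e^{-T\Delta^2/32}$. This note gives a short and self-contained proof.
We first observe that a wrong merge exhibits two correlations estimated in
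the wrong order. Then, we bound the probability of this event using only the
inequality of arithmetic and geometric means and Markov's inequality. No
concentration theorem is quoted, and the error on the correlation matrix is
never estimated. The argument treats all levels at once, holds for every
joint distribution, and yields $N^4e^{-T\Delta^2/16}$, which implies the
original bound. We also prove the corresponding statements for the Spearman
and Pearson coefficients.

\keywords{hierarchical clustering; financial time series; consistency; rank
correlation; geometric mean}
\end{abstract}

\section{Clustering from estimated correlations}

The correlations that determine the risk of a portfolio have to be estimated
from a limited history of returns. Since Mantegna \cite{mantegna}, it has
been common to summarize these noisy estimates by a hierarchy of clusters.
When the true correlations are hierarchical, is the computed hierarchy the
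true one? And how many observations does it take?

Marti et al. \cite[Section~2]{source} answer these questions in the
hierarchical correlation block model. Their argument has two parts:
\begin{enumerate}[(i)]
\item if every correlation is estimated to within half the gap between
levels, then a separation between intra-cluster and inter-cluster distances
persists from one merge to the next; this is shown for one level, then
extended to several;
\item all the estimates reach this accuracy with high probability.
\end{enumerate}
Part (ii) is stated without proof in \cite{source}. The companion paper
\cite{howlong} takes it, for Spearman's rho, from Liu et al. \cite{liu}, who
rely on Hoeffding's inequality for $U$-statistics \cite{hoeffding63}. The
usual proof of that inequality combines an average over permutations,
Hoeffding's lemma on moment generating functions and the optimization of an
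exponential parameter (see \cite{pitcan}).

In the next section we avoid asking how accurate the estimates are. We only
ask whether two of them are in the right order, and this question has an
elementary answer.

\section{On the consistency of linkage algorithms}

That linkage algorithms find well-separated clusters is an old principle. It
appears in the admissibility theory of Fisher, Chen and Van Ness
\cite{fisher,chen}, in the work of Balcan, Blum and Vempala \cite{balcan},
and in the recent characterization of linkage rules by Dreveton et al.
\cite{dreveton}. Ghoshdastidar, Perrot and von Luxburg \cite{ghosh} prove
exact recovery of a planted hierarchy under independent Gaussian noise. Our
deterministic step is the familiar argument by the first wrong merge. The
reduction of a recovery error to a \emph{crossover} of two estimates is
borrowed, with its name, from the learning of Markov trees
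\cite{tan,tavassolipour}. The sources of the probabilistic step are given
after its proof.

\vspace{0.3cm}
\textbf{Notations}
\begin{itemize}
\item $X^t=(X^t_1,\ldots,X^t_N)$, $1\le t\le T$, are independent copies of
$(X_1,\ldots,X_N)$, with $N,T\ge2$; we call $t$ a date
\item $p,q$ are pairs $\{i,j\}$ of distinct indices in $\{1,\ldots,N\}$
\item $\rho_p$ is the correlation of the pair $p$, and $\hat\rho_p$ its
estimate
\item $\hat d_p=(1-\hat\rho_p)/2$ is the dissimilarity given to the algorithm
\item $D(A,B)$ is the linkage value of two clusters $A,B$
\item AM--GM is the inequality $\prod_i a_i^{\lambda_i}\le\sum_i\lambda_ia_i$,
for $a_i>0$, $\lambda_i\ge0$, $\sum_i\lambda_i=1$.
\end{itemize}

\subsection{Correlations and the block model}

The concordance of a pair $p=\{i,j\}$ on two distinct dates $I=\{s,t\}$ is
\[
c^p_I=\sign(X_i^s-X_i^t)\,\sign(X_j^s-X_j^t),\qquad \sign(0)=0.
\]
Kendall's tau is $\mathbb{E}[c^p_I]$, and its estimate is the average of
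$c^p_I$ over the $\binom T2$ sets $I$. Up to the end of
Section~\ref{sec:cross}, however, $\rho$ may be any correlation coefficient.

\vspace{0.2cm}
\textbf{Hierarchical correlation block model (HCBM) \cite{source}.}
Let $P_0,\ldots,P_h$, $h\ge1$, be partitions of $\{1,\ldots,N\}$, each
refining the previous one, where $P_0$ has a single block. The depth of a
pair is the largest $k$ such that it lies in a block of $P_k$. The model
requires that the pairs of depth $k$ have their correlations in an interval
$[\underline\rho_k,\overline\rho_k]\subseteq[-1,1]$, and that
\[
\Delta=\min_{0\le k<h}\big(\underline\rho_{k+1}-\overline\rho_k\big)>0 .
\]

Thus $\Delta\le2$, and for every $k$,
\begin{equation}\label{H}\tag{H}
\rho_p\ge\rho_q+\Delta\quad
\text{if $p$ lies in a block of $P_k$ and $q$ does not.}
\end{equation}

\subsection{Linkage algorithms}

A linkage algorithm starts from the singletons and merges two current
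clusters with the smallest value of $D$, until one cluster is left. Ties are
broken arbitrarily, and $D$ may depend on the earlier merges. The algorithm
\emph{fails} if some $P_k$ is not among the partitions it goes through. It is
\emph{consistent} if $\mathbb{P}(\mathrm{failure})\to0$ as $T\to\infty$.

We only assume that any two current clusters satisfy
\begin{equation}\label{L}\tag{L}
\min_{i\in A,\,j\in B}\hat d_{ij}\;\le\;D(A,B)\;\le\;
\max_{p\subseteq A\cup B}\hat d_p .
\end{equation}
The \emph{space-conserving} algorithms of \cite{source} are defined by the
same inequalities with the maximum restricted to $i\in A$, $j\in B$, so they
all satisfy \eqref{L}. The six standard examples can also be checked
directly. For Single, Complete, Average, McQuitty and Hausdorff Linkage,
$D(A,B)$ is one of the $\hat d_{ij}$, $i\in A$, $j\in B$, or a weighted
average of them. For Minimax Linkage, it is the largest dissimilarity from a
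certain point of $A\cup B$ to the other points of $A\cup B$, and these
include a point of the opposite cluster.

\subsection{From a wrong merge to a crossover}\label{sec:cross}

\textbf{Crossover.} Given two pairs $p,q$ with $\rho_p\ge\rho_q+\Delta$,
their crossover is the event $\hat\rho_p\le\hat\rho_q$.

\vspace{0.2cm}
\textit{Proposition 1.} Under \eqref{H} and \eqref{L}, the algorithm can only
fail if a crossover occurs.

\begin{proof}
Suppose that $P_k$ is missed, and consider the last partition of the run that
refines $P_k$. It is not $P_k$, so two of its clusters $A,B$ lie in the same
block of $P_k$. It is the last one, so the next merge joins clusters $A',B'$
from different blocks. Let $p$ be a farthest pair in $A\cup B$, and $q$ a
closest pair between $A'$ and $B'$. Then
\[
\hat d_q\le D(A',B')\le D(A,B)\le\hat d_p .
\]
Hence $\hat\rho_p\le\hat\rho_q$, whereas $\rho_p\ge\rho_q+\Delta$ by
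\eqref{H}. \qed
\end{proof}

There are at most $\frac12\binom N2^2\le N^4/8$ possible crossovers, so
\begin{equation}\label{union}
\mathbb{P}(\mathrm{failure})\le\frac{N^4}{8}\,
\max_{p,q\,:\,\rho_p\ge\rho_q+\Delta}\mathbb{P}(\hat\rho_p\le\hat\rho_q).
\end{equation}

\subsection{The probability of a crossover}

For Kendall's tau, a crossover means that an average of bounded terms with
positive mean fails to be positive. We turn the terms into factors and look
at their geometric mean. The case $r=2$ below is all we need here; $r=3$ will
serve for Spearman's rho.

\vspace{0.2cm}
\textit{Proposition 2.} Let $w$ be a symmetric measurable function of
$r\le T$ observations, with values in $[-1,1]$ and mean at least
$\delta\ge0$. Let $w_I$ be its value on a set $I$ of $r$ dates, $W$ the
average of all the $w_I$, and $m=\lfloor T/r\rfloor$. Then
\[
\mathbb{P}(W\le0)\le(1-\delta^2)^{m/2}\le e^{-m\delta^2/2}.
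\]

\begin{proof}
We may assume $\delta<1$, since otherwise $W=1$ almost surely. Let $G$ be the
geometric mean of the $\binom Tr$ factors $1-\delta w_I$.

Each factor is the average of $1-\delta$ and $1+\delta$ with weights
$(1+w_I)/2$ and $(1-w_I)/2$. Applying AM--GM to each of them gives
\begin{equation}\label{low}
G\ge(1-\delta)^{(1+W)/2}(1+\delta)^{(1-W)/2}\ge(1-\delta^2)^{1/2}
\qquad\text{when }W\le0 .
\end{equation}

Now form the product $(1-\delta w_{I_1})\cdots(1-\delta w_{I_m})$ for every
choice of $m$ disjoint sets $I_1,\ldots,I_m$ of $r$ dates. All the sets $I$
are used equally often, so the geometric mean of these products is $G^m$.
Each product has independent factors, so its expectation is at most
$(1-\delta^2)^m$. By AM--GM again,
\begin{equation}\label{up}
\mathbb{E}[G^m]\le(1-\delta^2)^m .
\end{equation}
Together, \eqref{low} and \eqref{up} give
$(1-\delta^2)^{m/2}\,\mathbb{P}(W\le0)\le(1-\delta^2)^m$. \qed
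\end{proof}

The bound itself is a special case of Hoeffding's \cite{hoeffding63}, and
averaging over disjoint sets of dates is his idea: \eqref{up} is its
multiplicative form, and \eqref{low} plays the role of his convexity step. A
sharper product inequality of the type \eqref{up}, for finite populations, is
proved by Ai et al. \cite{ai}. Linear factors in place of exponentials are
familiar from betting arguments \cite{kelly,betting}. What makes the present
case so short is that the threshold $0$ is the midpoint of the range of $w$.
The right stake is then $\delta$ itself, and the whole computation is
$(1-\delta)(1+\delta)=1-\delta^2$.

\subsection{Consistency in the general HCBM}

\textit{Theorem.} Let $(X_1,\ldots,X_N)$ have any distribution whose Kendall
correlations follow an HCBM with gap $\Delta$. For every linkage algorithm
satisfying \eqref{L}, in particular for every space-conserving one,
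\[
\mathbb{P}(\mathrm{failure})\le\min\big(1,\,N^4e^{-T\Delta^2/16}\big)
\le N^2e^{-T\Delta^2/32}.
\]

\begin{proof}
Let $\rho_p\ge\rho_q+\Delta$. Apply Proposition~2 with $r=2$,
$w_I=(c^p_I-c^q_I)/2$ and $\delta=\Delta/2$. Since
$W=(\hat\rho_p-\hat\rho_q)/2$, $m\ge(T-1)/2$ and $\Delta\le2$,
\[
\mathbb{P}(\hat\rho_p\le\hat\rho_q)\le e^{-(T-1)\Delta^2/16}
\le e^{1/4}e^{-T\Delta^2/16}.
\]
The first inequality follows from \eqref{union}, and the second is
$\min(1,x^2)\le x$ for $x\ge0$. \qed
\end{proof}

This contains the result of \cite{source}, for one level or several, without
the assumption of an elliptical copula. The algorithm is consistent, and its
probability of failure still tends to $0$ when $N$ and $\Delta$ vary with
$T$, provided that $T\Delta^2/\log N\to\infty$.

\section{Beyond Kendall's tau: the Spearman and Pearson coefficients}

Marti et al. also assert consistency for these two coefficients, without
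giving constants in \cite{source}. We keep an algorithm satisfying \eqref{L},
and the HCBM now refers to the coefficient in use. By \eqref{union}, only the
probability of a crossover has to be revisited.

\subsection{Spearman's rho}

For variables $Y,Z$ with continuous distribution functions $F_Y,F_Z$,
Spearman's rho is $\rho_S=3\,\mathbb{E}[(2F_Y(Y)-1)(2F_Z(Z)-1)]$. Its
estimate $\hat\rho_S$ is the sample correlation of the ranks. We write it as
an average over triples of dates, following Hoeffding \cite{hoeffding48}.

\vspace{0.2cm}
\textit{Proposition 3.} For Spearman's rho and continuous margins,
$\mathbb{P}(\mathrm{failure})\le N^4e^{-T\Delta^2/24}$.

\begin{proof}
The bound exceeds $1$ for $T=2$, so let $T\ge3$. Almost surely there are no
ties. Fix two of the variables, $Y$ and $Z$, and put
$s_{tuv}=\sign(Y^t-Y^u)\sign(Z^t-Z^v)$. For a triple of dates $I=\{a,b,c\}$,
labelled so that $Y^a<Y^b<Y^c$, let $\kappa_I=\sign(Z^c-Z^a)$, and let
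$\tau_I$ be Kendall's estimate on these three dates. At least one of
$Z^b-Z^a$ and $Z^c-Z^b$ has the sign $\kappa_I$, so
$|\tau_I-\kappa_I|\le2/3$. Moreover
\[
s_{abc}=s_{cba}=\kappa_I,\qquad s_{acb}=-s_{bca},\qquad s_{bac}=-s_{cab}.
\]
The six orderings of $I$ therefore sum to $2\kappa_I$, and conditioning on
the first date gives $\mathbb{E}[\kappa_I]=3\,\mathbb{E}[s_{123}]=\rho_S$.

The centred rank of $Y^t$ is $\frac12\sum_u\sign(Y^t-Y^u)$, and the squares
of the centred ranks sum to $T(T^2-1)/12$. Separating the terms $u\ne v$ from
the terms $u=v$, we get
\[
\hat\rho_S=\frac{3}{T(T^2-1)}\sum_{t,u,v}s_{tuv}
=\binom T3^{-1}\sum_I g_I,
\qquad g_I=\frac{(T-2)\kappa_I+3\tau_I}{T+1}.
\]
Here $|g_I|\le1$ and $|g_I-\kappa_I|\le2/(T+1)$.

If $\rho_p\ge\rho_q+\Delta$, the mean of $w_I=(g_I^p-g_I^q)/2$ is thus at
least $\frac\Delta2-\frac2{T+1}$. Let $\delta$ be the positive part of this
number, so that $\delta^2\ge\frac{\Delta^2}4-\frac4{T+1}$. By Proposition~2
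with $r=3$ (or trivially if $\delta=0$),
\[
\mathbb{P}(\hat\rho_p\le\hat\rho_q)\le e^{-(T-2)\delta^2/6}
\le e^{1-T\Delta^2/24}.
\]
We conclude by \eqref{union}, as $e<8$. \qed
\end{proof}

\subsection{Pearson's correlation}

Gaussian observations are unbounded, so Proposition~2 does not apply. We use
instead the classical fact that a sample correlation lies between the two
regression slopes.

\vspace{0.2cm}
\textit{Proposition 4.} For Pearson's correlation and a Gaussian vector with
positive variances, $\mathbb{P}(\mathrm{failure})\le N^4e^{-T\Delta^2/16}$.

\begin{proof}
We may assume that the variables are standardized. Take two of them, with
correlation $\rho$ and centred sample vectors $y,z\in\mathbb{R}^T$. The
estimate $\hat\rho=\langle y,z\rangle/(\|y\|\|z\|)$ lies between the slopes
$\langle y,z\rangle/\|y\|^2$ and $\langle y,z\rangle/\|z\|^2$, which have the
same law. Given $y$, the first slope is Gaussian with mean $\rho$ and
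variance $(1-\rho^2)/\|y\|^2$, and $\|y\|^2$ has the law $\chi^2_{T-1}$. Put
$\delta=\Delta/2\le1$. By the Gaussian tail bound
$\mathbb{P}(\mathcal{N}(0,1)\ge x)\le e^{-x^2/2}$, $x\ge0$, a slope deviates
from $\rho$ by $\delta$ or more in a given direction with probability at most
\[
\mathbb{E}\big[e^{-\delta^2\|y\|^2/2}\big]=(1+\delta^2)^{-(T-1)/2}
\le e^{-(T-1)\delta^2/4}\le e^{1/4}e^{-T\Delta^2/16},
\]
where we used $1+x\ge e^{x/2}$ on $[0,1]$. A crossover forces
$\hat\rho_p\le\rho_p-\delta$ or $\hat\rho_q\ge\rho_q+\delta$, hence one of
four such deviations. We conclude by \eqref{union}, as $4e^{1/4}<8$. \qed
\end{proof}

\section{Discussion}

The consistency theorem of \cite{source} for Kendall's tau follows from
Propositions~1 and~2 and a union bound. The first proposition inspects a
single merge, so there is no invariant to maintain and no passage from one
level to several. The second takes the place of the concentration bound on
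the correlation matrix. It keeps Hoeffding's averaging, but needs neither his
lemma nor any optimization, and no derivative is computed.

The gain lies in the proof rather than in the rate. Hoeffding's full
inequality, applied to each entry, gives the same exponent $T\Delta^2/16$
with a prefactor of order $N^2$ in place of $N^4$. As in \cite{source}, the
observations are independent over time, and the Ward, Centroid and Median
methods are outside the scope of the theorem; a stronger separation condition
for Ward's method is studied in \cite{howlong}.

\end{document}
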